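\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Restoration-Degradation in Square-Root Time:\\ Reversing Non-Linear Diffusions Faster Than They Mix}
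\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a non-linear diffusion can be reversed quadratically faster than it runs. Let the forward process be the Langevin diffusion of a potential with Hessian at least $-L$, run for its mixing time $T$. Let the data be any distribution with density at most $e^K$ relative to the prior. Given $L^2$-accurate scores, we sample to constant accuracy with $K(1+\sqrt{LT})$ score evaluations, up to subpolynomial factors. Neither the dimension nor any upper bound on smoothness enters. The sampler realizes the probability flow as a jump process which is usually at rest, and each jump is a restoration followed by a degradation. More generally, for any $\eta\in[(1+LT)^{-1/2},1]$, it tolerates score error about $\sqrt\eta$ with about $K(1+\eta LT)$ evaluations. We prove that the exponent of $T$ is optimal along this whole trade-off, and that the speedup is impossible if the potential may depend on time.
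\end{abstract}

\section{Introduction}

A diffusion model~\cite{HJA20,SSK21} is built from a \emph{forward process} which carries data to a known prior. One learns the scores of the intermediate distributions and uses them to travel back. Each score evaluation is a call to a large network, so the number of evaluations is the main cost of sampling. For the linear (Ornstein--Uhlenbeck) forward process this cost is now well understood. Essentially any distribution on $\R^d$ can be sampled with $\wt O(d)$ evaluations~\cite{BDDD24,CCDR26}, and $\wt\Theta(\sqrt d)$ is optimal when the scores are polynomially accurate~\cite{XP26,CCC26,SA26}.

Far less is known about \emph{non-linear} forward processes. These arise when one wants a prior with structure, such as a mixture fitted to the data, and corrupts by running the Langevin diffusion of that prior~\cite{SGR24,BKR24}. Chen, Daras, and Dimakis~\cite{CDD23} extended DDIM~\cite{SME21} to non-linear processes by splitting a step of the probability flow ODE into a restoration and a degradation. Their convergence bound needs exact scores and third-order smoothness, and it is exponential in the time horizon $T$.

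For a linear process $T$ is logarithmic and can be ignored. For a multimodal prior, $T$ is a mixing time which can be exponential in the barriers between modes, and it dominates every other parameter. The natural goal would be a bound linear in $T$: a drift with Lipschitz constant $L$ changes on the time scale $1/L$, and discretizing even the forward process on that scale takes $LT$ steps. Our main result is that one can do much better.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Suppose the prior $e^{-V}$ satisfies $\nabla^2V\succeq -L\,\Id$, the data has density at most $e^K$ relative to it, and the forward process has mixed by time $T$. For any $\eta\in[(1+LT)^{-1/2},1]$, scores with $L^2$ error about $\sqrt\eta$ suffice to sample with about $K(1+\eta LT)$ evaluations. In particular, about $K(1+\sqrt{LT})$ evaluations suffice.
\end{theorem}

\noindent Here ``about'' hides subpolynomial factors, and typically $K=\wt O(d)$. The case $L=0$ says that every log-concave prior, however stiff or slowly mixing, costs a nearly linear number of evaluations. We also show that the dependence on $T$ cannot be improved.

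\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
Even when $d$, $K$, and $L$ are polylogarithmic in $T$, score error $\sqrt\eta$ forces every sampler to make about $\eta T$ evaluations, for all $\eta$ in the range above. If the potential depends on time, about $T$ evaluations can be necessary even when the score error is superpolynomially small.
\end{theorem}

\noindent Thus a sampler which tolerates constant score error, as the reverse SDE does, must pay for the full mixing time. One which follows the probability flow can pay its square root.

\paragraph{Roadmap.} Section~\ref{sec:prelims} sets up the forward process. Section~\ref{sec:interpret} rewrites the probability flow as a jump process. Section~\ref{sec:analysis} defines the sampler, states the results, and outlines the proofs. Appendices~\ref{app:prelims}--\ref{app:compare} prove the upper bound, and Appendix~\ref{app:lower} proves the lower bounds.

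\section{Preliminaries}\label{sec:prelims}

Let $q^*=e^{-V}$ be a probability density on $\R^d$. The forward process is
\begin{equation}\label{eq:forward}
\d x_t=-\nabla V(x_t)\,\d t+\sqrt2\,\d W_t,\qquad x_0\sim q_0 .
\end{equation}
We take $V$ smooth with bounded Hessian. This is a qualitative convenience, and the only quantitative hypothesis is the following.

\begin{assumption}\label{assume}
For some $L\ge0$ and $K\ge1$, we have $\nabla^2V\succeq-L\,\Id$ and $q_0\le e^Kq^*$.
\end{assumption}

Write $q_t$ for the law of $x_t$ and $P_t$ for the semigroup, which is self-adjoint on $L^2(q^*)$. Define
\[
\rho_t\triangleq q_t/q^*=P_t\rho_0,\qquad u_t\triangleq\nabla\ln\rho_t=\nabla\ln q_t+\nabla V,\qquad I_t\triangleq\E_{q_t}\norm{u_t}^2 .
\]
Since $V$ is known, a score estimate $\wh s_t$ is equivalent to an estimate $\wh u_t=\wh s_t+\nabla V$ of $u_t$.

A \emph{path from $x$} is a solution $Z$ of \eqref{eq:forward} started at $x$, and $\E_x$ denotes expectation over it. For a path on $[0,\tau]$ put $\ol Z_s=Z_{\tau-s}$. By reversibility, $Z$ and $\ol Z$ have the same law when $Z_0\sim q^*$. Along any continuous path, let $J_{r,s}$ solve $\partial_sJ_{r,s}=-\nabla^2V(Z_s)J_{r,s}$ with $J_{r,r}=\Id$. Then $\norm{J_{r,s}}_{\sf op}\le e^{L(s-r)}$. Define the Riemann--Stieltjes integral
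\[
M(Z)\triangleq\frac12\int_0^\tau J_{0,s}^\top\bigl(\d Z_s+\nabla V(Z_s)\,\d s\bigr).
\]
We call $X$ \emph{$\sigma^2$-sub-Gaussian} if $\E e^{yX}\le e^{y^2\sigma^2/2}$ for all real $y$. If $L\tau\le1/8$, then under $\E_x$ the variable $\ip{v,M(Z)}$ is a stochastic integral with quadratic variation at most $\tau\norm v^2$. It is therefore centered and $\tau\norm v^2$-sub-Gaussian. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

We use five known facts, all valid under Assumption~\ref{assume}.
\begin{itemize}
\item[(F1)] \emph{Gradient formulas}~\cite{EL94,BGL14}. For bounded smooth $\phi$ with bounded gradient, $\E_x[\phi(Z_\tau)M(Z)]=\tau\nabla P_\tau\phi(x)$ and $\norm{\nabla P_s\phi}\le e^{Ls}P_s\norm{\nabla\phi}$.
\item[(F2)] \emph{Hamilton's estimate}~\cite{Ham93}. $\norm{u_t}^2\le(1/t+2L)(K-\ln\rho_t)$ pointwise. In our setting this follows from the reverse local log-Sobolev inequality $P_t(\rho_0\ln\rho_0)-\rho_t\ln\rho_t\ge\frac{1-e^{-2Lt}}{2L}\rho_t\norm{u_t}^2$ \cite[Section 5.5]{BGL14}.
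\item[(F3)] \emph{Local hypercontractivity}~\cite{BBG12}. For $\phi\ge0$ and $0<s\le t$, $(P_s(P_{t-s}\phi)^b)^{1/b}\le(P_t\phi^2)^{1/2}$ pointwise, where $b-1=\frac{1-e^{-2Lt}}{1-e^{-2Ls}}$ (read as $t/s$ if $L=0$). So the inequality holds with $b=4$ when $t=4s$ and $Lt\le1/8$.
\item[(F4)] \emph{Analyticity}~\cite{LP95}. For $1<b\le2$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^b$ on the sector $|\arg z|<\arcsin(2\sqrt{b-1}/b)$. Take $b=1+1/K$. Then $\norm{\rho_0}_{L^b(q^*)}\le e$, and the sector contains the open disc of radius $t/\sqrt K$ about $t$. Cauchy's estimate gives $\norm{\partial_t^jq_t}_{L^1}\le e\,j!\,(\sqrt K/t)^j$.
\item[(F5)] \emph{Entropy dissipation}~\cite{BGL14}. $\int_0^\infty I_t\,\d t\le\KL(q_0\|q^*)\le K$.
\end{itemize}

\section{A Jump Interpretation of the Probability Flow}\label{sec:interpret}

\subsection{Warmup: the probability flow is short}

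The probability flow ODE for \eqref{eq:forward} is $\d x^\leftarrow_t=u_{T-t}(x^\leftarrow_t)\,\d t$. By (F5), the expected length of its trajectory is at most
\[
\int_0^T\sqrt{I_t}\,\d t\le\sqrt{KT}.
\]
This standard estimate suggests paying for distance rather than for time. An ODE solver does not obviously achieve this. First-order errors accumulate along the trajectory, and higher-order solvers need smoothness that we do not have. Moreover, $L^2$ score accuracy does not control the total variation error of the discretized ODE~\cite{LWCC24}. We will instead construct a jump process with the same infinitesimal effect on the marginals.

\subsection{Restoration and degradation as a jump}

Fix a time $t$ and a lookback $\tau<t$.

\paragraph{Restoration operator.} Given $x$, draw a path $Z$ from $x$ of duration $\tau$, with its law reweighted by
\[
R\triangleq\rho_{t-\tau}(Z_\tau)/\rho_t(x).
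\]
The restored point is $c=Z_\tau$. Since $q_t(x)R=q^*(x)\rho_{t-\tau}(Z_\tau)$, reversibility shows:
\begin{equation}\label{eq:joint}
\text{if $x\sim q_t$, then $c\sim q_{t-\tau}$ and, given $c$, $\ol Z$ is a path from $c$.}
\end{equation}
The noise driving $\ol Z$ is the noise that degrades $c$ into $x$. It plays the role of the simulated noise of~\cite{CDD23}.

\paragraph{Degradation operator.} Draw a fresh path $Z'$ from $c$. Measure how much better its noise is aligned with the score than the simulated noise:
\[
D\triangleq\ip{u_{t-\tau}(c),\,M(Z')-M(\ol Z)} .
\]
Jump from $x$ to $Z'_\tau$ at rate $\eta+D_+$, where $\eta\ge0$ is a constant and $D_+=\max(D,0)$. This pushes $q_t$ backward in time at speed exactly $\tau$.

\begin{proposition}\label{prop:flux}
If $x\sim q_t$, then for smooth compactly supported $\phi$,
\[
\E\bigl[(\eta+D_+)(\phi(Z'_\tau)-\phi(x))\bigr]=-\tau\int\phi\,\partial_tq_t .
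\]
\end{proposition}

\begin{proof}
By \eqref{eq:joint}, $\ol Z$ and $Z'$ are independent paths from $c$, and $x=\ol Z_\tau$. Exchanging them flips the signs of $D$ and of $\phi(Z'_\tau)-\phi(\ol Z_\tau)$. So the $\eta$ term vanishes, and $D_+$ may be replaced by $D/2$. As $M$ is centered, (F1) shows that the left side is
\[
\E\ip{u_{t-\tau}(c),\phi(Z'_\tau)M(Z')}=\tau\int\ip{\nabla\rho_{t-\tau},\nabla P_\tau\phi}\,\d q^*=-\tau\int(P_\tau\phi)\,\partial_t\rho_{t-\tau}\,\d q^* .
\]
Self-adjointness of $P_\tau$ finishes the proof.
\end{proof}

\subsection{Why the process is lazy}

Heuristically, crossing $[0,T]$ takes $T/\tau$ units on the clock of the jump process, while $|D|$ is of order $\sqrt{\tau I_t}$. By (F5), the number of jumps is then about $\eta T/\tau+\sqrt{KT/\tau}$. Restoration is cheap when $\tau\approx1/(KL)$, and this gives $K(\eta LT+\sqrt{LT})$. The jumps at rate $\eta$ leave $q_t$ invariant and serve only to absorb score error.

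The difficulty is to spend no evaluations while the particle rests. The jump rate is tiny on average, but it can be of order one near a barrier. To skip ahead safely, the sampler needs a reliable local upper bound on the rate.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{The lazy sampler}\label{sec:sampler}

We count score evaluations only. The sampler knows $V$, may draw from $q^*$, and may simulate paths and their linearizations exactly. None of these operations involves the data.

The inputs are $K,L$, times $0<\delta\le T$, an accuracy $0<\eps\le1/2$, and $\eta\in[(1+LT)^{-1/2},1]$. With $C_0$ a large absolute constant, put
\begin{gather*}
H=\ln\frac{eT}{\delta},\qquad \kappa=\frac{\eps}{KH},\qquad \ell=C_0\ln\frac{KH(1+LT)}{\eps},\qquad \zeta=e^{-\ell},\\
S=\lceil\sqrt\ell\rceil,\qquad p=e^{-2S},\qquad m=\lceil3\ell/p\rceil .
\end{gather*}
The sampler runs in epochs. The epoch with \emph{target} $t$ aims to turn $q_{(1+\kappa)t}$ into $q_t$. It uses
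\[
G^2=2(1/t+L)(K+\ell),\qquad \tau=\frac{4^{-S}}{1000\,\ell G^2},\qquad s_i=4^i\tau\quad(0\le i\le S),\qquad n=\frac{\kappa t}{\tau}.
\]
Note that $s_S\le t/2$ and $Ls_S\le1/8$. During this epoch every value of $\wh u$ is projected onto the ball of radius $G$ about the origin.

\paragraph{Restore$(x)$.} Draw a Brownian motion $W$ on $[0,\tau]$. To form a \emph{test}, draw a fresh Brownian motion $W'$ and a uniform $\theta\in[0,\pi/2]$. Let $Z^\theta$ be the path from $x$ driven by $W^\theta=W\sin\theta+W'\cos\theta$, and compute
\[
\wh w=\frac\pi2\ip{\wh u_{t-\tau}(Z^\theta_\tau),\,\partial_\theta Z^\theta_\tau}.
\]
Form $\mathrm{Poisson}(2)$ many tests, independently given $W$, and clip them to $[-1,1]$. With probability $\prod_j(1+\mathrm{clip}(\wh w_j))/2$, return the path from $x$ driven by $W$. Otherwise start again. This is the first-order rejection sampler of~\cite{CCDR26}, applied to the driving noise.

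\paragraph{Probe$(x)$.} Draw $m$ independent paths from $x$. Let $a$ be the largest value of $\norm{\wh u_{t-s_i}(Z_{s_i})}$ over these paths and over $0\le i<S$. Return $\lambda=\min(1,16\sqrt{\tau\ell}\,a)$.

\paragraph{One epoch.} Set $\lambda=\mathrm{Probe}(x)$. The epoch lasts for an independent exponential clock time with mean $n$, during which \emph{proposals} arrive at rate $\eta+\lambda$. At each proposal:
\begin{enumerate}
\item Set $Z=\mathrm{Restore}(x)$ and $c=Z_\tau$.
\item Draw a path $Z'$ from $c$ and set $\wh D=\ip{\wh u_{t-\tau}(c),M(Z')-M(\ol Z)}$.
\item With probability $\frac{\eta+\min(\wh D_+,\lambda)}{\eta+\lambda}$, replace $x$ by $Z'_\tau$ and then $\lambda$ by $\mathrm{Probe}(x)$.
\end{enumerate}

\paragraph{The full run.} Draw $U$ uniformly from $[0,1]$ and put $t_k=T(1+\kappa)^{-k-U}$. Start from $x\sim q^*$ and run the epochs with targets $t_1,t_2,\ldots$. Output $x$ after the first epoch whose target is at most $\delta$. The \emph{load} $\mathcal W$ is the integral of $\eta+\lambda$ over clock time. If it reaches $B/\eps$, stop at once and output $x$. Here $B=e^{C_1\sqrt\ell}K(\eta LT+H)$ for a large absolute constant $C_1$.

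\subsection{Statement of results}

The score estimates may be any jointly measurable functions of $(t,x)$. Their error is
\[
\eps_t^2\triangleq\E_{q_t}\norm{\wh s_t-\nabla\ln q_t}^2,\qquad \esc^2\triangleq\int_{\delta/5}^T\eps_t^2\,\d t .
\]
This is the norm in which Girsanov's theorem controls the reverse SDE.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assume} holds and $\TV(q_T,q^*)\le\eps$. For a sufficiently large absolute constant $C$, let
\[
\Gamma\triangleq\exp\Bigl(C\sqrt{\ln(KH(1+LT)/\eps)}\Bigr).
\]
If $\esc\le\eps\sqrt\eta/\Gamma$, then the output law $\wh q$ of the lazy sampler satisfies $\TV(\wh q,q_\delta)\lesssim\eps$, and the expected number of score evaluations is at most
\[
\Gamma K\bigl(\eta LT+H^2/\eps\bigr).
\]
For $\eta=(1+LT)^{-1/2}$ this is at most $\Gamma K(\sqrt{LT}+H^2/\eps)$.
\end{theorem}

\begin{remark}
The density bound is mild. Suppose $\nabla^2V\preceq\beta\,\Id$ and $q_0=q*\mathcal N(0,\sigma^2\Id)$ with $\sigma^2\le1/(2\beta)$. A Taylor expansion of $V$ gives
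\[
\ln\rho_0\le\frac d2\ln\frac1{2\pi\sigma^2}+\sup_{\operatorname{supp}q}\bigl(V+\sigma^2\norm{\nabla V}^2\bigr).
\]
So for small $\sigma$ one has $K=\wt O(d)$ for \emph{any} $q$ supported where $V=\wt O(d)$, and smoothness enters only through $\ln(1/\sigma)$.
\end{remark}

\begin{remark}
The saving is not hidden in the free simulation. On average, each counted evaluation comes with $O(1)$ paths, each of duration at most $1/(KL)$. For $L>0$ and the smallest $\eta$, their expected total duration is $O(\Gamma(\sqrt{T/L}+H^2/(\eps L)))$.
\end{remark}

For the lower bounds, a \emph{sampler} is any adaptive randomized algorithm which knows the forward process and may query $\wh s_t(x)$ at any $t\le T$ and any $x$. We take $\delta=1$. The sampler \emph{succeeds} if its output law is within total variation $1/4$ of $q_1$.

\begin{theorem}\label{thm:lower}
Let $T$ be sufficiently large and $d=\lceil\ln^4T\rceil$.
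\begin{enumerate}
\item There are a potential on $\R^d$ with $\norm{\nabla^2V}_{\sf op}\lesssim\sqrt d$ and a family of data distributions with $K\lesssim d$ and $\TV(q_T,q^*)\le1/T$ such that the following holds for every $\xi\in[T^{-1/3},1]$. A sampler which succeeds on this family whenever $\esc\le\xi$ makes $\Omega(\xi^2T/d^7)$ expected evaluations on some such input.
\item There are time-dependent potentials $V_t$, with $\nabla V_t(x)$ being $O(\sqrt d)$-Lipschitz in $(t,x)$, and a family with $q_0\le e^{O(d)}\mathcal N(0,\Id)$ and $\TV(q_T,\mathcal N(0,\Id))\le1/T$ such that the following holds for an absolute $c>0$. A sampler which succeeds on this family whenever $\esc\le e^{-c\ln^2T}$ makes $\Omega(T/d)$ expected evaluations on some such input.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:main}, take $\eps$ a small constant and $\eta=\max((1+LT)^{-1/2},(\Gamma T^{-\alpha}/\eps)^2)$. Together with Part 1, this determines the exponent of $T$.

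\begin{corollary}
Fix $0<\alpha\le1/4$. Over all instances with $K,L\le\ln^5T$, $\TV(q_T,q^*)\le1/T$, and $\esc\le T^{-\alpha}$, the optimal worst-case expected number of score evaluations is $T^{1-2\alpha+o(1)}$.
\end{corollary}

\subsection{Proof overview}

By (F2), we may assume that $\ln\rho_{t-\tau}$ is $G$-Lipschitz. Rotating the driving noise moves the endpoint of a path with a conditionally Gaussian velocity, whose covariance is controlled by $L$ alone. Each test is therefore of order $G\sqrt\tau\ll1$, and Restore is accurate at constant cost.

The main step is the analysis of Probe. A maximum over $m$ samples can miss events of probability $1/m$. We must exclude events which are polynomially rare in $T$, so a naive probe would cost more than we hope to save. What helps is that $\norm{\nabla\rho_{t-s}(Z_s)}$ is a submartingale, up to the factor $e^{Ls}$. So is its excess over any threshold. If the threshold is crossed with probability at most $p$ at each scale $s_i$, then hypercontractivity shrinks the excess by a factor $p^{1/4}$ from each scale to the next smaller one. Hence $e^{O(S)}$ samples certify a mean square excess of relative size $e^{-S^2}$. This is the source of $\Gamma$.

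Time stays frozen within an epoch. Because the duration is exponential, Proposition~\ref{prop:flux} implies that an ideal epoch sends $q_t+\kappa t\,\partial_tq_t$ essentially to $q_t$, however many jumps occur. By (F4), the former measure is within $O(K\kappa^2)$ of $q_{(1+\kappa)t}$. Finally, all jump intensities are $\Omega(\eta)$, so Girsanov's theorem for jump processes bounds the effect of score error by about $\esc^2/\eta$.

For the lower bound, we surround a Gaussian well with many small traps and put half of the data in one of them. Mass leaks out at rate about $1/T$. The score reveals the trap appreciably only in a narrow cone, which a blind query rarely hits.

\section{Related Work}

Polynomial guarantees for linear diffusions from $L^2$-accurate scores begin with~\cite{CCL23,LLT23}. Nearly linear dependence on $d$ was obtained in~\cite{BDDD24,CDG25}, and high accuracy in~\cite{CCDR26}. The probability flow ODE is analyzed in~\cite{CDD23,CCLL23,LWCC24}. The closest results in spirit are~\cite{CCC26,SA26}, which give a linear-diffusion sampler with $\wt O(\sqrt d+\eta d)$ evaluations and error amplification $\wt O(\eta^{-1/2})$, together with matching lower bounds. Our trade-off has the same form but concerns $T$, which is only a logarithmic factor in their setting. Their sampler relies on high-order regularity of Gaussian convolutions. For linear diffusions their bounds are better than ours.

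For non-linear processes,~\cite{CDD23} allows time-dependent, non-gradient drifts, and~\cite{DMH22} treats compact manifolds. Both bounds are exponential in $T$. We know of no earlier guarantee that is sublinear in $T$ for non-convex potentials.

Several ingredients come from elsewhere. Restore is the method of~\cite{CCDR26}, and the rotation is the Maurey--Pisier argument for Gaussian concentration~\cite{Pis86}. The jumps at rate $\eta$ are a Langevin analogue of the proximal sampler~\cite{LST21}. Keeping only the positive part of a probability current goes back to Bell~\cite{Bel86}, and it is combined with a tunable reversible part in discrete flow models~\cite{CYB24}. Simulating jumps from an upper bound on their rate is Poisson thinning. The analysis of Probe is modeled on De Giorgi's iteration for subsolutions. The lower bounds use the coupling to a null oracle from~\cite{XP26}.

\section{Conclusion}

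We showed that a reversible non-linear diffusion can be undone with a number of score evaluations close to the square root of its running time. This needs only a lower bound on curvature, a density bound on the data, and $L^2$-accurate scores. The resulting trade-off between accuracy and cost has the optimal exponent in $T$.

\paragraph{Limitations and future directions.} We do not know whether $\sqrt T$ remains necessary when the score error is far below $T^{-1/4}$. Nor do we know whether $K\sqrt{LT}$ can be improved to $\sqrt{KLT}$, which would unify our result with~\cite{CCC26}. The factor $\Gamma$ and the additive term in $1/\eps$ may be removable. Our sampler is randomized, and we have not analyzed the numerical integration of its short paths. Lastly, we take the scores as given, and learning them may still require running the forward process for time $T$.

\appendix

\section{Proof Preliminaries}\label{app:prelims}

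Until Section~\ref{sec:together} we fix one epoch, with target $t$. We often use that $\tau\ell G^2\le1$ and that $\ell\ge C_0\ln2$ is large. The first step makes the true scores bounded.

\begin{lemma}\label{lem:floor}
Let $q'_0=(1-\zeta)q_0+\zeta q^*$, and define $q'_s,\rho'_s,u'_s$ accordingly. For $s\in[t/2,t]$ we have $\norm{u'_s}\le G$ everywhere, and the projected estimate satisfies $\E_{q'_s}\norm{\wh u_s-u'_s}^2\lesssim\eps_s^2+\zeta G^2$.
\end{lemma}

\begin{proof}
Since $\zeta\le\rho'_0\le e^K$, the first claim is (F2). The projection is $1$-Lipschitz and fixes $u'_s$. So the error is at most $2\eps_s^2+2\E_{q_s}\norm{u_s-u'_s}^2+4\zeta G^2$. Now $u_s-u'_s=(\zeta/\rho'_s)u_s$, and (F2) gives
\[
\E_{q_s}\norm{u_s-u'_s}^2\le(2/t+2L)\int\rho_s\,(\zeta/\rho'_s)^2(K-\ln\rho_s)\,\d q^* .
\]
Where $\rho_s\le\zeta$, the integrand is at most $\zeta(K+\ell)$, because $y(K-\ln y)$ increases on $(0,1]$. Elsewhere it is at most $2\zeta(K+\ell)$, because $\rho_s\le2\rho'_s$.
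\end{proof}

Replacing $q_0$ by $q'_0$ moves each $q_s$ by at most $\zeta\le\eps$ in total variation. It preserves Assumption~\ref{assume} and the bound on $\TV(q_T,q^*)$. We make this replacement throughout the upper bound and drop the primes. The symbol $\eps_s$ keeps its original meaning.

For $s\le s_S$ and a path $Z$ from $x$, define
\[
R_s\triangleq\frac{\rho_{t-s}(Z_s)}{\rho_t(x)},\qquad F_s\triangleq\ln\rho_{t-s}(Z_s)-\E_x\ln\rho_{t-s}(Z_s).
\]
Then $R_s=e^{F_s}/\E_xe^{F_s}$ and $R=R_\tau$. Let $w=\frac\pi2\ip{u_{t-s}(Z_s^\theta),\partial_\theta Z^\theta_s}$ be a test of duration $s$ formed with the true score.

\begin{lemma}\label{lem:rotate}
For every $x$ and every $s\le s_S$:
\begin{enumerate}
\item $Z^\theta$ is a path from $x$. Given $(\theta,W^\theta)$, the vector $\frac\pi2\partial_\theta Z_s^\theta$ is centered Gaussian with covariance at most $10s\,\Id$.
\item $\E[w\mid W]=F_s$, and both $w$ and $F_s$ are $\frac1{100\ell}$-sub-Gaussian.
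\item $\PP_x(R_s\notin[1/2,2])\le\PP_x(|F_s|>1/2)\le\zeta^2$ and $\E_xR_s^4\le\E_xe^{4F_s}\le2$.
\end{enumerate}
Moreover, for every function $0\le\psi\le4G^2$,
\begin{equation}\label{eq:transfer}
\E_{x\sim q_t}\E_x\psi(Z_s)\le2\,\E_{q_{t-s}}\psi+4\zeta G^2 .
\end{equation}
\end{lemma}

\begin{proof}
For each $\theta$, the processes $W^\theta$ and $\partial_\theta W^\theta$ are independent Brownian motions. Differentiating the integral equation for $Z^\theta$ gives
\[
\partial_\theta Z^\theta_s=\sqrt2\int_0^sJ_{r,s}\,\d(\partial_\theta W^\theta_r),
\]
where $J$ is computed along $Z^\theta$ and so depends only on $W^\theta$. Part 1 follows from $\frac{\pi^2}{2}e^{2Ls}\le10$.

Averaging $w$ over $\theta$ gives $\ln\rho_{t-s}(Z_s^{\pi/2})-\ln\rho_{t-s}(Z_s^0)$. Averaging over $W'$ then gives $F_s$. By Part 1, $w$ is conditionally Gaussian with variance at most $10sG^2\le1/(100\ell)$. Jensen's inequality completes Part 2.

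Part 3 follows from Part 2 and $1\le\E_xe^{F_s}\le e^{1/(200\ell)}$. For \eqref{eq:transfer}, bound $\psi(Z_s)$ by $2R_s\psi(Z_s)+4G^2\mathbf 1[R_s<1/2]$ and apply \eqref{eq:joint} with lookback $s$.
\end{proof}

\section{Analysis of the Two Subroutines}

\subsection{Restoration}

\begin{lemma}\label{lem:restore}
$\mathrm{Restore}(x)$ makes at most $2e^2$ evaluations in expectation. Relative to the law of a path from $x$, its output has a density $\wh R\in[e^{-2},e^2]$, and
\[
\E_x(R-\wh R)^2\lesssim\tau\,\E_x\norm{(\wh u_{t-\tau}-u_{t-\tau})(Z_\tau)}^2+\zeta .
\]
\end{lemma}

\begin{proof}
Write $F=F_\tau$ and $\wh F=\E[\mathrm{clip}(\wh w)\mid W]\in[-1,1]$. By the Poisson generating function, $W$ is accepted with probability $e^{\wh F-1}\ge e^{-2}$. This gives the cost bound and $\wh R=e^{\wh F}/\E_xe^{\wh F}$.

We have $|\mathrm{clip}(\wh w)-w|\le|\wh w-w|+(|w|-1)_+$. By Jensen's inequality and Lemma~\ref{lem:rotate}, $\E_x(\wh F-F)^2$ obeys the claimed bound. Next,
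\[
|e^{\wh F}-e^F|\le e\,|\wh F-F|+e^F\mathbf 1[F>1],
\]
and the last term has second moment $O(\zeta)$ by Cauchy--Schwarz. Finally, $\E_xe^F\ge1$ implies $|R-\wh R|\le|e^F-e^{\wh F}|+\wh R\,\E_x|e^F-e^{\wh F}|$.
\end{proof}

\subsection{Certifying a small jump rate}

Define $\mathcal E(x)\triangleq\sum_{i<S}\E_x\norm{(\wh u_{t-s_i}-u_{t-s_i})(Z_{s_i})}^2$. By \eqref{eq:transfer} and Lemma~\ref{lem:floor},
\begin{equation}\label{eq:localerr}
\E_{q_t}\mathcal E\lesssim\sum_{i<S}\eps_{t-s_i}^2+S\zeta G^2 .
\end{equation}

\begin{lemma}\label{lem:probe}
Fix $x$. Let $a$ be the maximum found by $\mathrm{Probe}(x)$, and let $Z$ be an independent path from $x$. Then
\[
\E\bigl[R\,(\norm{u_{t-\tau}(Z_\tau)}-8a)_+^2\bigr]\lesssim\mathcal E(x)/p+S\zeta G^2 .
\]
\end{lemma}

\begin{proof}
Write $X_i=\norm{u_{t-s_i}(Z_{s_i})}$ and $\wh X_i=\norm{\wh u_{t-s_i}(Z_{s_i})}$. Let $a_i$ be the least $y$ with $\PP_x(\wh X_i>y)\le p/3$, and let $a_*=\max_{i<S}a_i$. Since $\PP_x(\wh X_i\ge a_i)\ge p/3$,
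\[
\PP(a<a_*)\le S(1-p/3)^m\le S\zeta .
\]
This event contributes at most $S\zeta G^2$. It therefore suffices to prove the bound with the deterministic number $a_*$ in place of $a$.

Define
\[
g_i\triangleq e^{Ls_i}R_{s_i}X_i=\frac{e^{Ls_i}\norm{\nabla\rho_{t-s_i}(Z_{s_i})}}{\rho_t(x)},\qquad \vartheta\triangleq4\Bigl(a_*+\sqrt{3\mathcal E(x)/p}\Bigr).
\]
Let $i<S$. Since $e^{Ls_i}\le2$, the event $g_i>\vartheta$ requires one of
\[
R_{s_i}>2,\qquad \wh X_i>a_*,\qquad |\wh X_i-X_i|>\sqrt{3\mathcal E(x)/p}.
\]
Each has probability at most $p/3$, by Lemma~\ref{lem:rotate}, the definition of $a_*$, and Markov's inequality respectively. Hence $\PP_x(g_i>\vartheta)\le p$.

By (F1), $g_i\le\E[g_{i+1}\mid Z_{s_i}]$. By convexity, the excess $Y_i=(g_i-\vartheta)_+$ also satisfies $Y_i\le\E[Y_{i+1}\mid Z_{s_i}]$. Now $Y_{i+1}$ is a function of $Z_{4s_i}$, so H\"older's inequality and (F3) give
\[
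\norm{Y_i}_{L^2}\le p^{1/4}\norm{Y_i}_{L^4}\le p^{1/4}\norm{\E[Y_{i+1}\mid Z_{s_i}]}_{L^4}\le p^{1/4}\norm{Y_{i+1}}_{L^2}.
\]
Iterating, and using $p^{S/2}=e^{-S^2}\le\zeta$, we obtain
\[
\E_xY_0^2\le\zeta\,\E_xg_S^2\lesssim\zeta G^2 .
\]
When $R\in[1/2,2]$ we have $X_0\le2g_0$, and so $(X_0-8a_*)_+\le2Y_0+8\sqrt{3\mathcal E(x)/p}$. The event $R\notin[1/2,2]$ contributes $O(\zeta G^2)$ by Lemma~\ref{lem:rotate} and Cauchy--Schwarz.
\end{proof}

The probe is also not too pessimistic. Bound $a^2$ by the sum of the $mS$ sampled squares, and apply \eqref{eq:transfer} and Lemma~\ref{lem:floor}. This gives
\begin{equation}\label{eq:lambda}
\E_{x\sim q_t}\E\lambda^2\lesssim m\tau\ell\sum_{i<S}\bigl(I_{t-s_i}+\eps^2_{t-s_i}\bigr)+mS\zeta .
\end{equation}

\section{Comparison with an Ideal Process}\label{app:compare}

Let $\nu_x$ be the law of $(Z,Z')$ when $Z$ is a path from $x$ and $Z'$ is a path from $Z_\tau$. In state $(x,\lambda)$, the accepted proposals of the sampler have intensity $\wh r\,\d\nu_x$. The \emph{ideal process} uses $r\,\d\nu_x$ instead, where
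\[
\wh r\triangleq\wh R\,\bigl(\eta+\min(\wh D_+,\lambda)\bigr),\qquad r\triangleq R\,\bigl(\eta+\min(D_+,1)\bigr).
\]
Both total rates are at most $2$. The ideal process draws $\lambda$ at the start of an epoch and after each jump, as the sampler does, but its motion does not depend on $\lambda$.

\subsection{The ideal epoch}

To control where the ideal process spends its time, we let it \emph{fail} at a small position-dependent rate.

\begin{lemma}\label{lem:ideal}
There is a failure rate $f:\R^d\to[0,\infty)$ with the following property. Start the ideal epoch from any measure bounded by $q_{(1+\kappa)t}$, and stop it upon failure. Then:
\begin{enumerate}
\item Its expected occupation measure is at most $nq_t$.
\item Its final law, restricted to the event of no failure, is at most $q_t$.
\item It fails with probability $O(K\kappa^2+n\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf N(x,\d y)$ be the jump kernel of the position and $\bar r(x)$ its total mass. For $x\sim q_t$ and a reweighted path, \eqref{eq:joint} shows that $D$ is $2\tau G^2$-sub-Gaussian. Hence $\E(D-1)_+\le\zeta$. By Proposition~\ref{prop:flux}, the signed measure $q_t\mathsf N-\bar rq_t$ is within $O(\zeta)$ of $-\tau\partial_tq_t$ in $L^1$. Define
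\[
\mathsf e\triangleq q_t-n(q_t\mathsf N-\bar rq_t)-q_{(1+\kappa)t}.
\]
As $n\tau=\kappa t$, Taylor's theorem and (F4) give $\norm{\mathsf e}_{L^1}\lesssim K\kappa^2+n\zeta$. Take $f=\mathsf e_-/(nq_t)$. Let $\Lambda=1/n+f+\bar r$ be the total rate of ending, failing, or jumping. Then
\[
\Lambda\cdot nq_t=(nq_t)\mathsf N+q_{(1+\kappa)t}+\mathsf e_+ .
\]
Let $o_j$ be the expected occupation measure between jumps $j$ and $j+1$. We have $\Lambda o_0\le q_{(1+\kappa)t}$ and $\Lambda o_{j+1}=o_j\mathsf N$. By induction, every partial sum of the $o_j$ is at most $nq_t$, which is Part 1. The final law without failure is $\frac1n\sum_jo_j$. The failure probability is $\int f\,\d(\sum_jo_j)\le\norm{\mathsf e_-}_{L^1}$.
\end{proof}

\subsection{Distance between intensities}

\begin{lemma}\label{lem:rates}
For $x\sim q_t$ and $\lambda=\mathrm{Probe}(x)$,
\[
\E\int\Bigl(r\ln\frac r{\wh r}-r+\wh r\Bigr)\d\nu_x\lesssim\frac1{\eta p}\Bigl(\tau\ell\sum_{i<S}\eps_{t-s_i}^2+S\zeta\Bigr).
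\]
\end{lemma}

\begin{proof}
The integrand is at most $(r-\wh r)^2/\wh r$, and $\wh r\ge e^{-2}\eta$. With $\Delta=|\min(D_+,1)-\min(\wh D_+,\lambda)|$, we have $|r-\wh r|\le2|R-\wh R|+\min(R,\wh R)\Delta$. Therefore
\[
(r-\wh r)^2\lesssim(R-\wh R)^2+R\Delta^2 .
\]
By Lemma~\ref{lem:restore}, the first term has mean $O(\tau\,\E_{q_t}\mathcal E+\zeta)$.

For the second term, use $\Delta\le|D-\wh D|+(\min(|D|,1)-\lambda)_+$. The weight $R$ puts us in the situation of \eqref{eq:joint}. Hence
\[
\E[R(D-\wh D)^2]\le2\tau\,\E_{q_{t-\tau}}\norm{u_{t-\tau}-\wh u_{t-\tau}}^2\lesssim\tau\eps_{t-\tau}^2+\zeta .
\]
Under the same weighted law, $|D|\le2\sqrt{\tau\ell}\,\norm{u_{t-\tau}(c)}$ except with probability $2\zeta$. By the definition of $\lambda$,
\[
\E\bigl[R(\min(|D|,1)-\lambda)_+^2\bigr]\le2\zeta+4\tau\ell\,\E\bigl[R(\norm{u_{t-\tau}(c)}-8a)_+^2\bigr].
\]
Lemma~\ref{lem:probe} and \eqref{eq:localerr} finish the proof.
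\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $n_k,\tau_k$ for the parameters of epoch $k$. There are $O(H/\kappa)$ epochs, and
\[
\sum_kn_k\le e^{O(\sqrt\ell)}K\sum_k\kappa(1+Lt_k)\le\bar n\triangleq e^{O(\sqrt\ell)}K(H+LT).
\]
We have $K(H+LT)/(\eta\eps^2)\le e^{2\ell/C_0}$. So for large $C_0$, each term of the form $e^{O(\sqrt\ell)}\bar n\zeta/\eta$ below is at most $\eps^2$.

\emph{The random grid.} As a function of the target, $s_i(t)$ is a constant at most $1/2$ times $t/(1+Lt)$. Thus $t-s_i(t)$ has derivative at least $1/2$. All targets lie in $[\delta(1+\kappa)^{-2},T]$. Averaging over $U$ and changing variables gives, for every $\psi\ge0$ and every $i$,
\begin{equation}\label{eq:grid}
\E_U\sum_kn_k\tau_k\,\psi(t_k-s_i(t_k))\le\frac{2\kappa}{\ln(1+\kappa)}\int_{\delta/5}^T\psi\le4\int_{\delta/5}^T\psi .
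\end{equation}

\emph{Three processes.} Ignore the limit on the load for now. We consider three laws on the record consisting of $U$, the initial point, the epoch endings, the accepted jumps, the values of $\lambda$, and the first failure.
\begin{itemize}
\item $\mathsf P$ is the sampler. Failures occur at the rates of Lemma~\ref{lem:ideal} but have no effect.
\item $\mathsf P'$ is the same process started from $q_{t_0}$.
\item $\mathsf Q$ starts from $q_{t_0}$. It uses the intensity $r$ until the first failure, and $\wh r$ afterwards.
\end{itemize}
By (F4), $\TV(\mathsf P,\mathsf P')\le\eps+O(\kappa\sqrt K)\lesssim\eps$.

Apply Lemma~\ref{lem:ideal} to the epochs in turn. Under $\mathsf Q$, the occupation measure in epoch $k$ before failure is at most $n_kq_{t_k}$. Under this measure $\lambda$ has conditional law $\mathrm{Probe}(x)$, since it does not affect the holding times. The total failure probability is $O(KH\kappa+\bar n\zeta)=O(\eps)$. On the event of no failure, the output law is dominated by the marginal at the last target. By (F4), that marginal is within $O(\kappa\sqrt K)$ of $q_\delta$. So the output of $\mathsf Q$ is within $O(\eps)$ of $q_\delta$.

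By Girsanov's theorem for jump processes (see~\cite{Leo12}), $\KL(\mathsf Q\|\mathsf P')$ is the $\mathsf Q$-expectation of the integral of $\int(r\ln(r/\wh r)-r+\wh r)\,\d\nu_x$ over clock time before failure. Lemma~\ref{lem:rates} and \eqref{eq:grid} give
\[
\KL(\mathsf Q\|\mathsf P')\lesssim\frac{S}{\eta p}\bigl(\ell\,\esc^2+\bar n\zeta\bigr)\lesssim\eps^2,
\]
where the last step uses $\esc\le\eps\sqrt\eta/\Gamma$. By Pinsker's inequality, $\TV(\mathsf P,\mathsf Q)\lesssim\eps$.

\emph{The load.} Let $\mathcal W_0$ be the load accumulated before failure. By \eqref{eq:lambda}, \eqref{eq:grid}, and (F5),
\[
\E_U\sum_kn_k\,\E_{x\sim q_{t_k}}\E\lambda^2\le e^{O(\sqrt\ell)}K .
\]
Cauchy--Schwarz then gives
\[
\E_{\mathsf Q}\mathcal W_0\le\eta\bar n+e^{O(\sqrt\ell)}\sqrt{\bar nK}\le B
\]
for large $C_1$, because $\sqrt{H+LT}\le2H+\eta LT$. By Markov's inequality and the bound on failure, $\mathsf Q(\mathcal W\ge B/\eps)\lesssim\eps$. The same holds under $\mathsf P$. So imposing the limit changes the output law by $O(\eps)$, which proves the accuracy claim.

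\emph{The cost.} The load is the compensator of the number of proposals. With the limit imposed, their expected number is therefore
\[
\E_{\mathsf P}\min(\mathcal W,B/\eps)\le\E_{\mathsf Q}\mathcal W_0+O(\eps)\cdot B/\eps\lesssim B .
\]
Each proposal costs $O(1)$ expected evaluations and triggers at most one probe. Each epoch needs one further probe, and a probe costs $mS$ evaluations. The expected total is $O(mS(B+KH^2/\eps))\le\Gamma K(\eta LT+H^2/\eps)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Call a quantity \emph{negligible} if it is $e^{-\Omega(\ln^2T)}$, equivalently $e^{-\Omega(\sqrt d)}$. This property survives square roots and multiplication by powers of $T$.

\subsection{A well surrounded by traps}

Choose $A=\lceil T^3\rceil$ unit vectors $e_a\in\R^d$ with $|\ip{e_a,e_{a'}}|\le1/10$ for $a\ne a'$, such that for all $x$ and $\gamma>0$,
\begin{equation}\label{eq:caps}
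\frac1A\,\#\{a:|\ip{e_a,x}|>\gamma\norm x\}\le2e^{-d\gamma^2/2}+\frac1T .
\end{equation}
Independent uniform vectors work with positive probability. Indeed, the cap $\{e:\ip{e,x}>\gamma\norm x\}$ has measure at most $e^{-d\gamma^2/2}$. The Vapnik--Chervonenkis inequality for half-spaces bounds the uniform empirical error by $O(\sqrt{d\ln A/A})$.

Let $b=10\sqrt d$ and $v_*=(b+1)^2/2$, and fix a depth $0<h\le\sqrt d$. Choose a smooth function $\omega$, supported in $[b,b+5]$ with $\norm\omega_{C^2}\lesssim\sqrt d$, such that $v(y)=y^2/2+\omega(y)$ is:
\begin{itemize}
\item nondecreasing on $[0,b+1]$ and equal to $v_*$ on $[b+1,b+2]$;
\item nonincreasing on $[b+2,b+3]$ and equal to $v_*-h$ on $[b+3,b+4]$;
\item nondecreasing on $[b+4,\infty)$.
\end{itemize}
Write $y_a=\ip{e_a,x}$ and $z_a=x-y_ae_a$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Up to additive constants, define
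\[
V(x)=\frac{\norm x^2}2+\sum_a\omega(y_a)\,\chi\bigl(\norm{z_a}/\sqrt d\bigr),\qquad \wt V_a(x)=\frac{\norm x^2}2+\omega(y_a).
\]
Summand $a$ is supported within $4\sqrt d$ of $be_a$. These balls are disjoint, so $\norm{\nabla^2V}_{\sf op}\lesssim\sqrt d$. The difference $\nabla V-\nabla\wt V_a$ is $O(\sqrt d)$ everywhere, and it vanishes on the tube $\{\norm{z_a}\le2\sqrt d\}$. The stationary laws of both potentials are negligibly far from $\mathcal N(0,\Id)$ in total variation, since the modified regions have mass at most $Ae^{-b^2/2+O(\sqrt d)}$.

Let $\mu\propto e^{-v}$ on $\R$. Let $\varphi$ be a smooth step rising from $0$ to $1$ on $[b+1,b+2]$, with $|\varphi''|\lesssim1$. Given a weight $\beta\in[e^{-\sqrt d},1/2]$, put
\[
\varrho_0=\beta+(1-\beta)\,\varphi/\E_\mu\varphi .
\]
In \emph{instance $a$}, the data has $y_a\sim\varrho_0\mu$ and an independent standard Gaussian $z_a\in e_a^\perp$. Its density relative to $q^*$ or to $\mathcal N(0,\Id)$ is at most $e^{O(d)}$.

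\subsection{Reduction to one dimension}

Fix $a$, and let $\wt q_t$ be the evolution of the same data under $\wt V_a$. Under $\wt q_t$, the component $z_a$ remains an independent standard Gaussian. The component $y_a$ has law $\varrho_t\mu$, where $\partial_t\varrho_t=\varrho_t''-v'\varrho_t'$.

\begin{lemma}\label{lem:model}
The quantities $\sup_{t\le T}\TV(q_t,\wt q_t)$ and $\int_0^T\E_{q_t}\norm{\nabla\ln q_t-\nabla\ln\wt q_t}^2\,\d t$ are negligible.
\end{lemma}

\begin{proof}
Let $\mathsf X,\wt{\mathsf X}$ be the two path laws, and let $\Delta=\nabla V-\nabla\wt V_a$. By Girsanov's theorem, $\KL(\wt{\mathsf X}\|\mathsf X)=\frac14\int_0^T\E_{\wt q_t}\norm\Delta^2\,\d t$. This is negligible, because $\wt q_t$ has mass $e^{-\Omega(d)}$ outside the tube. The first claim follows from Pinsker's inequality. It implies that $\KL(\mathsf X\|\wt{\mathsf X})=\frac14\int_0^T\E_{q_t}\norm\Delta^2\,\d t$ is also negligible.

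Both path laws have finite entropy relative to the stationary Ornstein--Uhlenbeck process. So their time reversals are diffusions, with drifts $\nabla V+2\nabla\ln q_t$ and $\nabla\wt V_a+2\nabla\ln\wt q_t$~\cite{CCGL23}. Relative entropy is invariant under time reversal. Applying Girsanov's theorem to the reversals~\cite{Leo12} gives
\[
\frac14\int_0^T\E_{q_t}\norm{\Delta+2\nabla\ln(q_t/\wt q_t)}^2\,\d t\le\KL(\mathsf X\|\wt{\mathsf X}).
\]
The second claim follows from the triangle inequality.
\end{proof}

The function $\varphi$ varies only where $v$ is constant. Hence $\partial_t\varrho_t|_{t=0}=(1-\beta)\varphi''/\E_\mu\varphi$, which has $L^1(\mu)$ norm $O(e^{-h})$. Since the semigroup contracts $L^1(\mu)$, for all $t$ and $y$ we have
\begin{equation}\label{eq:leak}
\norm{\partial_t\varrho_t}_{L^1(\mu)}\lesssim e^{-h},\qquad |\mu(y)\varrho_t'(y)|=\Bigl|\int_{-\infty}^y\partial_t\varrho_t\,\d\mu\Bigr|\lesssim e^{-h}.
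\end{equation}
Also $\beta\le\varrho_t\le e^{O(d)}$. By (F2), for $t\ge1/5$,
\begin{equation}\label{eq:bounded}
\norm{\nabla\ln\wt q_t(x)+x}=|(\varrho_t'/\varrho_t-\omega')(y_a)|\lesssim d .
\end{equation}
The sets $E_a=\{y_a\ge b,\ \norm{z_a}\le2\sqrt d\}$ are pairwise disjoint. By \eqref{eq:leak},
\begin{equation}\label{eq:mass}
\wt q_t(E_a)\ge1-\beta-O(te^{-h})-e^{-\Omega(d)}.
\end{equation}

In instance $a$, the oracle will return $\nabla\ln\wt q_t(x)$ on a set $\mathcal I_a$ of \emph{informative} pairs $(t,x)$, and $-x$ elsewhere.

\begin{lemma}\label{lem:null}
Suppose each $(t,x)$ is informative for at most a fraction $\iota$ of the instances. Suppose also that there are at least $20$ instances and that each has $q_1(E_a)\ge0.45$. If a sampler succeeds on every instance with at most $N$ expected evaluations, then $N\gtrsim1/\iota$.
\end{lemma}

\begin{proof}
Draw $a$ uniformly. Run the sampler with the same random seed against its oracle and against the null oracle $-x$. The null run is independent of $a$. So its first $20N$ queries meet $\mathcal I_a$ with probability at most $20N\iota$, and it outputs a point of $E_a$ with probability at most $1/20$. The two runs agree until the first informative query. The real run exceeds $20N$ queries with probability at most $1/20$. Thus the real output lies in $E_a$ with probability at most $20N\iota+1/10$. Success requires this probability to be at least $1/5$.
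\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Part 1]
Take $\beta=1/2$ and $e^h=T/d^3$.

\emph{Mixing.} By Muckenhoupt's weighted Hardy inequality~\cite{Muc72}, the Poincar\'e constant of $\mu$ is at most four times the larger of $\sup_{y>0}\int_y^\infty e^{-v}\int_0^ye^v$ and its analogue for $y<0$. For $0<y\le b+5$, the product is $O(b^2e^h)$, because $v(y')-v(y'')\le h$ whenever $0\le y'\le y''$. For all other $y$ it is at most $1$, by the Gaussian tail bound. So the Poincar\'e constant is $O(T/d^2)$. The $\chi^2$ divergence of $\wt q_T$ from stationarity is then at most $e^{O(d)-\Omega(d^2)}$. By Lemma~\ref{lem:model}, $\TV(q_T,q^*)$ is negligible.

\emph{The oracle.} Put
\[
N_0=\frac{\xi^2T}{d^7},\qquad b_0^2=2\ln N_0,\qquad \gamma^2=\frac{b_0^2}{b_0^2+d+d^{3/4}} .
\]
Declare $(t,x)$ informative for $a$ when $|y_a|>\gamma\norm x$. At an uninformative point, either $|y_a|\le b_0$ or $\norm{z_a}^2>d+d^{3/4}$. The latter event has negligible probability. By Lemma~\ref{lem:model}, \eqref{eq:leak}, and \eqref{eq:bounded}, up to negligible terms,
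\[
\esc^2\lesssim\int_0^T\!\!\int_{-b_0}^{b_0}\frac{(\varrho_t')^2}{\varrho_t}\,\d\mu\,\d t\lesssim Te^{-2h}\int_{-b_0}^{b_0}\frac{\d y}{\mu(y)}\lesssim\frac{d^6}{T}e^{b_0^2/2}=\frac{\xi^2}{d}.
\]
So $\esc\le\xi$ for large $T$.

\emph{Counting.} We have $d\gamma^2/2\ge(1-2d^{-1/4})\ln N_0\ge\ln N_0-2$. By \eqref{eq:caps}, we may take $\iota\lesssim1/N_0$. By \eqref{eq:mass} and Lemma~\ref{lem:model}, $q_1(E_a)\ge0.45$. Lemma~\ref{lem:null} gives $N\gtrsim N_0$.
\end{proof}

\begin{proof}[Proof of Part 2]
Take $\beta=e^{-\sqrt d}$ and $h=\sqrt d$, and keep only the traps $a=1,\ldots,\lfloor T/d\rfloor-1$. Switch off trap $a$ at time $ad$: in both $V$ and $\wt V_a$, multiply $\omega(y_a)$ by $\min(1,(ad+1-t)_+)$. The drift is $O(\sqrt d)$-Lipschitz in $(t,x)$. Lemma~\ref{lem:model} holds with the same proof, and \eqref{eq:leak}--\eqref{eq:mass} hold for $t\le ad$.

Declare $(t,x)$ informative for $a$ if either $t<ad$ and $x\in E_a$, or $ad\le t<(a+1)d$. Each pair is informative for at most two instances, so $\iota\lesssim d/T$.

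We check the accuracy of this oracle, using Lemma~\ref{lem:model} to pass between $q_t$ and $\wt q_t$. For $t<ad$, the complement of $E_a$ has negligible mass by \eqref{eq:mass}. By \eqref{eq:bounded}, it contributes negligible error. During the window $[ad,(a+1)d)$, the oracle equals $\nabla\ln\wt q_t$.

For later times, note that the ratio $g=\wt q_te^{\wt V_a}$ solves
\[
\partial_tg=\operatorname{tr}\nabla^2g-\ip{\nabla\wt V_a,\nabla g}+(\partial_t\wt V_a)\,g,\qquad |\partial_t\wt V_a|\lesssim\sqrt d .
\]
By the Feynman--Kac formula on $[ad,ad+1]$, the density of $\wt q_{ad+1}$ relative to $\mathcal N(0,\Id)$ lies in $[e^{-O(d)},e^{O(d)}]$. From then on $\wt q_t$ follows the Ornstein--Uhlenbeck process. By (F2), its relative score has norm $O(\sqrt d)$ at time $ad+2$. The identity $\nabla P_s=e^{-s}P_s\nabla$ for this process then gives
\[
\sup_x\norm{\nabla\ln\wt q_t(x)+x}\lesssim\sqrt d\,e^{-d}\qquad\text{for }t\ge(a+1)d .
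\]
Hence $\esc$ is negligible. By the Gaussian log-Sobolev inequality and Lemma~\ref{lem:model}, so is $\TV(q_T,\mathcal N(0,\Id))$. Finally $q_1(E_a)\ge0.45$ by \eqref{eq:mass}, and Lemma~\ref{lem:null} gives $N\gtrsim T/d$.
\end{proof}

\end{document}
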